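# The Price of a Perfect Expert in Policy Iteration with Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct policy iteration with demonstrations (DPID) adds an imitation loss to the improvement step of policy iteration. We ask whether this can do harm when the expert is optimal, the Markov decision process (MDP) is finite, and there is no sampling or approximation error. It can, and we compute the worst case over MDPs and initial policies. Suppose interaction and expert states have the same distribution and the imitation weight is $\alpha$. For discount $\gamma<3/4$, DPID always reaches an optimal policy. For $\gamma\ge3/4$, its worst-case long-run loss is exactly $\alpha(1+\sqrt{4\gamma-3})^2/(4(1-\gamma)^2)$. On two-action MDPs, we show for a broad class of imitation losses that a perfect expert attains, as $\gamma\to1$ and with the same constant, the classical bound for adversarial errors of the same size. We also characterize the state-wise update rules that can cycle on two-action MDPs with an optimal expert. They include conservative and natural-gradient versions of DPID with any step size fixed independently of $\gamma$.

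## 1 Introduction

DPID [Chemali and Lazaric, 2015] treats policy improvement as classification, as in direct policy iteration [Lazaric et al., 2010], and adds expert demonstrations to the training set with weight $\alpha$. Consider its most favorable setting: every policy is representable, values are exact, and every demonstration is optimal. With $\alpha=0$ the algorithm is policy iteration and finds an optimal policy. With $\alpha=\infty$ and demonstrations at every state, it copies an optimal policy in one step. Does it succeed in between?

Whenever DPID departs from the greedy action, it does so in favor of an optimal action, so one might expect the departures to be harmless. But an optimal action is only good if it is followed up correctly. The imitation term can push one state toward the expert just as the critic pulls its successor away, and the two mistakes can sustain each other forever. We determine how much this costs.

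**Related work.** Chemali and Lazaric [2015] bound the performance of DPID by the classification losses that its iterates incur. They do not determine whether these losses vanish. Imitation terms that act on the actor but not on the critic are now common [Nair et al., 2018; Wu et al., 2019; Fujimoto and Gu, 2021]. The recognized danger is bias from *suboptimal* demonstrations [Nair et al., 2018; Dong et al., 2026]. The theory of regularized MDPs [Geist et al., 2019] does not apply here, because it regularizes the evaluation step as well.

The closest quantitative result is the classical bound for approximate policy iteration. If evaluation is exact and each greedy step has error at most $\varepsilon$, the long-run loss is at most $\varepsilon/(1-\gamma)^2$ [Bertsekas and Tsitsiklis, 1996, Prop. 6.2]. The standard example showing that bounds of this form are tight uses an infinite chain and evaluation errors chosen anew at each iteration [Bertsekas and Tsitsiklis, 1996, Ex. 6.4; Scherrer and Lesner, 2012]. Our MDPs are finite, and the errors come from a fixed rule that only favors optimal actions.

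Tabular dynamic programming is known to fail to converge in other ways: through asynchronous updates [Williams and Baird, 1993], Boltzmann backups [Asadi and Littman, 2017], nonuniform sampling [Chen, 2026] and time-inconsistent discounting [Cao and Wang, 2026]. None of these involves an expert. Our general constructions adapt two ideas from repeated games: self-generating sets [Abreu et al., 1990], and the verification of a smooth set one supporting direction at a time [Fudenberg and Levine, 1994; Fudenberg et al., 1994].

After defining the exact algorithms (Sect. 3), we prove three results for optimal experts (Sect. 4). Thm. 1 gives the exact worst-case loss of DPID at every discount. For two-action MDPs, Thm. 2 gives the sharp asymptotic loss under other imitation losses, and Thm. 3 characterizes the state-wise rules that can cycle. Sect. 5 presents a five-state example on which the sampled algorithm also fails.

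## 2 Preliminaries

All MDPs are finite, with discount $\gamma\in(0,1)$, and action sets may depend on the state. We write $H=1/(1-\gamma)$. The value functions $V^\pi,Q^\pi,V^*,Q^*$ and Bellman operators $T^\pi,T$ are the usual ones, and $P_a\phi(x)$ is the expectation of $\phi$ at the next state after action $a$ in state $x$. The expert $\xi$ is a deterministic policy. It is optimal except in Prop. 1.

For a sequence of policies $\pi_k$, let
$$\Delta_k=V^*-V^{\pi_k},\qquad D_k=\max_x\Delta_k(x).$$
The *long-run loss* of the sequence is $\limsup_k D_k$. The *gap* of an action is $g(x,a)=V^*(x)-Q^*(x,a)\ge0$, so $g(x,\xi(x))=0$. The *action loss* is
$$q_k(x,a)=V^*(x)-Q^{\pi_k}(x,a)=g(x,a)+\gamma P_a\Delta_k(x).$$
Any nonnegative gaps that vanish on $\xi$ are realized by the rewards $r=-g$, for which $V^*=0$. Rewards are not normalized unless we say so.

In a *two-action MDP*, each state has the expert action and at most one other. At a state with two actions, let $e_k$ and $o_k$ be the action losses of the expert action and the other action. Let $A_k=e_k-o_k$ be the advantage of the other action, and $p_k$ the probability that $\pi_k$ takes it. Then
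$$e_k=\Delta_k+p_kA_k,\qquad o_k=\Delta_k-(1-p_k)A_k.\tag{1}$$

## 3 Exact Policy Iteration with Demonstrations

Given state distributions $\rho$ and $\mu$, DPID chooses $\pi_{k+1}$ to minimize an empirical version of
$$\sum_x\rho(x)\Big(\max_aQ^{\pi_k}(x,a)-Q^{\pi_k}(x,\pi(x))\Big)+\alpha\sum_x\mu(x)\,\mathbb I\{\pi(x)\ne\xi(x)\}.$$
If $\rho$ has full support and all deterministic policies are allowed, this objective separates over states.

**Definition 1.** *With weights $\alpha(x)=\alpha\mu(x)/\rho(x)$, exact DPID starts from any deterministic policy and sets*
$$\pi_{k+1}(x)\in\arg\min_a\big[q_k(x,a)+\alpha(x)\,\mathbb I\{a\ne\xi(x)\}\big].$$
*For $0\le\alpha_-\le\alpha_+$ with $\alpha_+>0$, let $L(\gamma;\alpha_-,\alpha_+)$ be the supremum of its long-run loss over MDPs, optimal experts, weights in $[\alpha_-,\alpha_+]$, initial policies and tie-breaking.*

The next definition covers other ways of using the expert.

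**Definition 2.** *A rule is a map $F:[0,1]\times\mathbb R\to[0,1]$. On a two-action MDP it updates every state with two actions by $p_{k+1}=F(p_k,A_k)$. A response is a rule of the form $F(p,A)=f(A)$ with $f(A)=0$ for $A<0$. For a response, let*
$$\beta=\sup_A f(A),\qquad h=\sup_{A>0}A\,(\beta-f(A)),$$
*and let $L_f(\gamma)$ be the supremum of its long-run loss over two-action MDPs, optimal experts and initial policies.*

A response follows the expert whenever the critic strictly prefers the expert's action. If $\beta=1$, then $h$ is the supremum of the errors it can make in a greedy step.

We call $\ell:[0,1]\to[0,\infty]$ an *imitation loss* if it is nondecreasing, lower semicontinuous, finite on $[0,1)$, zero at $0$, and not identically zero. For $\alpha>0$, any selection
$$f(A)\in\arg\max_{p\in[0,1]}\,[\,pA-\alpha\ell(p)\,]\tag{2}$$
is a response. The main examples are as follows.

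| Loss | $\ell(p)$ | $f(A)$ for $A>0$ | $h$ |
|---|---|---|---|
| 0/1 (DPID) | $p$ | $\mathbb I\{A>\alpha\}$ | $\alpha$ |
| cross-entropy | $-\log(1-p)$ | $(1-\alpha/A)_+$ | $\alpha$ |
| squared | $p^2$ | $\min\{1,A/(2\alpha)\}$ | $\alpha/2$ |

## 4 Long-Run Analysis

We begin with DPID itself. All proofs are in App. A.

**Theorem 1.** *Let $\mathcal M$ be the set of $m\ge\alpha_+/\gamma$ such that*
$$(1-\gamma)\big((1-\gamma)m+\alpha_-\big)(m+\alpha_+)\le\gamma^2\alpha_+m.\tag{3}$$
*If $\mathcal M$ is empty, every run of exact DPID is optimal from some iteration on. Otherwise*
$$L(\gamma;\alpha_-,\alpha_+)=(\max\mathcal M+\alpha_-)/\gamma,$$
*and this value is attained by a run of period two on an MDP with five states and at most three actions per state. In particular, for $\mu=\rho$,*
$$L(\gamma;\alpha,\alpha)=\begin{cases}0,&\gamma<3/4,\\[2pt] \alpha\left(\dfrac{1+\sqrt{4\gamma-3}}{2(1-\gamma)}\right)^2,&\gamma\ge3/4.\end{cases}$$
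*If some states may have no demonstrations, then*
$$L(\gamma;0,\alpha_+)=\begin{cases}0,&\gamma<(\sqrt5-1)/2,\\[2pt] \alpha_+\dfrac{2\gamma-1}{\gamma(1-\gamma)^2},&\gamma\ge(\sqrt5-1)/2.\end{cases}$$
*Strictly above these two thresholds, the supremum is approached by runs with no ties, on MDPs where $\xi$ is the unique optimal policy.*

**Remark (the bound).** The transition is discontinuous: for $\mu=\rho$, the loss jumps from $0$ to $4\alpha$ at $\gamma=3/4$. As $\gamma\to1$ it is asymptotic to $\alpha/(1-\gamma)^2$, the classical bound for arbitrary greedy errors of size $\alpha$. To first order, knowing that every error favors an optimal action is worth nothing.

One might blame the discontinuity of the 0/1 update. The next result rules this out.

**Theorem 2.** *For every response $f$,*
$$L_f(\gamma)\le\frac{\gamma\beta h}{(1-\gamma)^2},\qquad \liminf_{\gamma\to1}\,(1-\gamma)^2L_f(\gamma)\ge\frac{\beta h}{3-2\beta}.$$
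*Hence $L_f(\gamma)=0$ for all $\gamma$ if and only if $f\equiv\beta$ on $(0,\infty)$. For every imitation loss and every $\alpha>0$, the response (2) has $\beta=1$ and $h\in(0,\infty]$, and*
$$\lim_{\gamma\to1}\,(1-\gamma)^2L_f(\gamma)=h.$$

**Remark (safe responses).** The only responses that are safe at all discounts choose between the expert action and the greedy action with a fixed coin. Weighing the expert against the *size* of the critic's objection is unsafe, however it is done.

Chemali and Lazaric [2015] close by pointing to conservative policy iteration [Kakade and Langford, 2002]. This raises the question of rules that also depend on the current policy. To decide whether such a rule can cycle, it suffices to study it at a single state.

**Definition 3.** *Fix $N\ge2$ and index $\mathbb R^N$ modulo $N$. Let $(Sv)_k=v_{k+1}$, and multiply vectors coordinatewise. A loop of $F$ is a pair $(p,A)\in[0,1]^N\times\mathbb R^N$ with $p_{k+1}=F(p_k,A_k)$ for all $k$. Its score in direction $\lambda$ is*
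$$\min\{-\langle\lambda,pA\rangle,\ \langle\lambda,(\mathbf 1-p)A\rangle\}.$$
*For an $S$-invariant subspace $W\subseteq\mathbf 1^\perp$, a $W$-loop is a loop with $A,\,pA\in W+\mathbb R\mathbf 1$.*

**Theorem 3.** *For every rule $F$ and every $N\ge2$, the following are equivalent.*

*(a) For some $\gamma$ and some two-action MDP with an optimal expert, $F$ has a run with $\pi_{k+N}=\pi_k$ whose value functions are not all equal.*

*(b) For some nonzero $S$-invariant subspace $W\subseteq\mathbf 1^\perp$, every unit $\lambda\in W$ has a $W$-loop with positive score, and some $W$-loop has $\sum_kp_kA_k<0$.*

*(c) There are $c,C>0$ such that, for every $\gamma$ close enough to $1$, (a) holds on an MDP with at most $C$ states and rewards in $[-C,C]$, with $D_k\ge c/(1-\gamma)$ at every iteration.*

Thus one cycle, however small its loss, can be amplified into cycles that lose a constant fraction of the value range.

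**Corollary 1.** *The following rules satisfy (c) with $N=3$.*

*(i) Conservative updates $F(p,A)=(1-\tau)p+\tau f(A)$, for any fixed $\tau\in(0,1]$ and any response with $h>0$.*

*(ii) Natural-gradient (mirror descent) updates, defined for $p\in(0,1)$ by*
$$F(p,A)=\arg\max_{p'}\big[p'A-\alpha\ell(p')-\eta^{-1}\mathrm{kl}(p'\|p)\big],$$
*for any fixed $\alpha,\eta>0$ and any convex imitation loss that is $C^2$ on $(0,1)$ with $\ell'(1/2)>0$.*

**Remark (step sizes).** Without the imitation term, the update in (ii) converges to the optimal value for every constant step size and every discount [Xiao, 2022]. A perfect expert destroys this property. The corollary fixes the step size before the discount, so it does not concern step sizes tuned to $\gamma$.

There is a simple repair. The Q-filter of Nair et al. [2018] sets $\alpha(x)$ to zero at iteration $k$ wherever $Q^{\pi_k}(x,\xi(x))\le V^{\pi_k}(x)$. The standard policy improvement argument then applies.

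**Proposition 1.** *For any expert, optimal or not, exact DPID with the Q-filter satisfies $V^{\pi_{k+1}}\ge V^{\pi_k}$ and, at every state,*
$$\Delta_k\le\min\{V^*-V^\xi,\ \alpha_+H\}+\gamma^kD_0.$$

The filter was introduced to discard poor demonstrations. Thm. 1 and Prop. 1 show that discarding *optimal* demonstrations can turn a cycling algorithm into a convergent one.

## 5 An Example

The failure already occurs with five states, two actions and rewards in $\{-1,0,1\}$. Let $\gamma\ge0.9$ and $\mu=\rho$. The states are $x_0,x_1,y_0,y_1$ and an absorbing state $z$ with reward $0$. Write $j=1-i$.

| State | Expert action | Other action |
|---|---|---|
| $y_i$ | reward $1$, go to $y_j$ | reward $0$, go to $x_i$ |
| $x_i$ | reward $-1$, go to $y_i$ with probability $2(1-\gamma)/\gamma$, else stay | reward $0$, go to $z$ |

The expert has value $H$ at $y_i$ and $H/3$ at $x_i$, and is the unique optimal policy. Let $\nu_i$ follow the expert at $x_i$ and $y_j$ only. Put $J=H/(3-2\gamma)$ and $G=\gamma^2J-1$. Evaluating $\nu_i$ gives:

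| | $x_i$ | $y_i$ | $x_j$ | $y_j$ |
|---|---|---|---|---|
| Value | $-J$ | $-\gamma J$ | $0$ | $-G$ |
| Advantage of the other action | $J$ | $-1-\gamma(J-G)$ | $1+2(1-\gamma)G$ | $G$ |

Since $G<J<H$, exact DPID maps $\nu_i$ to $\nu_j$, without ties, whenever $3\le\alpha<G$. For $\gamma=0.9$ this range is $3\le\alpha<5.75$. The value at $y_0$ then alternates between $-7.5$ and $-5.75$, while the optimal value is $10$. As $\gamma\to1$ we have $G\sim H$, so the iterates are asymptotically as bad at $y_0$ as the reward range allows.

Changing $\nu_i$ to take the other action at $y_j$ gives advantages $J,\,-1-\gamma J,\,1,\,G$, which also lead to $\nu_j$. So at least four of the sixteen deterministic initial policies are trapped.

**Finite samples.** Run the original DPID on this MDP over all deterministic policies, with $N_{RL}$ fresh rollout states and $N_E$ fresh expert states per iteration. Its empirical loss separates over states. At state $x$, the difference between the two actions is an average of $N_{RL}$ independent bounded terms plus an average of $N_E$ such terms. Its mean is $\rho(x)$ times the exact difference, up to a truncation bias.

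Choose the rollout length so that this bias is below half the margin. By Hoeffding's inequality and a union bound, a run started at $\nu_0$ follows the cycle for $K$ iterations with probability at least
$$1-CKe^{-c\min\{N_{RL},N_E\}},$$
where $c,C>0$ depend only on the instance. The time spent on the cycle is therefore at least exponential in the sample size.

## 6 Conclusion

An imitation loss in the improvement step can make exact policy iteration fail even when every demonstration is optimal. We found the exact worst-case loss for DPID and, on two-action MDPs, the sharp asymptotic loss for general imitation losses and a characterization of the state-wise rules that cycle.

These are worst-case results. The exact values in Thm. 1 use three actions at two states, and we have not determined the threshold for two actions. The cycles in Thms. 2 and 3 are exact orbits whose stability we do not claim. The cycle in Sect. 5 is robust to small errors.

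## A Proofs

We first prove three lemmas used for Thms. 2 and 3. For $v\in\mathbb R^N$, write $v=\bar v\mathbf 1+v^\perp$ with $v^\perp\perp\mathbf 1$, and let $|v|$ be the Euclidean norm. Shifts of loops are loops. Guided by (1), say that $v$ is *generated* by a convex set $\mathcal K$ if, for some loop $(p,A)$ and some $g>0$,
$$v+pA\in\gamma\mathcal K,\qquad v-(\mathbf 1-p)A-g\mathbf 1\in\gamma\mathcal K.\tag{4}$$

**Lemma 1.** *Let $Z\subset\mathbb R^N$ be finite and contain $0$. Suppose every nonzero $v\in Z$ is generated by $\operatorname{conv}Z$. Then there is a two-action MDP with state space $Z$, whose unique optimal policy is the expert, on which $F$ has an $N$-periodic run with $\Delta_k(v)=v_k$. The rewards can be bounded in absolute value by the largest $|A_k|$ in the loops used.*

*Proof.* State $0$ is absorbing, with one action and reward $0$. At $v\neq0$, give the expert action reward $0$ and a next-state distribution with mean $(v+pA)/\gamma$. Give the other action reward $-g$ and a next-state distribution with mean $(v-(\mathbf 1-p)A-g\mathbf 1)/\gamma$. These distributions exist by (4). Then $V^*=0$, and only the expert is optimal.

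Let $\pi_k$ take the other action at $v$ with probability $p_k$. Since
$$(1-p_k)(v_k+p_kA_k)+p_k\big(v_k-(1-p_k)A_k\big)=v_k,$$
the function $v\mapsto v_k$ solves the Bellman equation for $\Delta_k$. The advantage of the other action at $v$ is therefore $A_k$, and $F$ maps $\pi_k$ to $\pi_{k+1}$.

Finally, replace $r(v,a)$ by $r(v,a)+\Phi(v)-\gamma P_a\Phi(v)$, where $\Phi(v)=\bar v$. This shaping preserves losses and advantages [Ng et al., 1999]. The two rewards at $v$ become $-\overline{pA}$ and $\overline{(\mathbf 1-p)A}$. ∎

**Lemma 2.** *Suppose $W\ne\{0\}$, $\sigma>0$, and every unit $\lambda\in W$ has a $W$-loop with score greater than $\sigma$. Then there are constants $\kappa,C_0>0$ and a finite list of loops with the following property. For every $R\ge C_0$ there is a finite set*
$$Y\subset\kappa R\mathbf 1+\{w\in W:|w|=R\},$$
*which may be required to contain any given finite subset of this sphere, such that:*

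1. *$\operatorname{conv}Y$ contains $\kappa R\mathbf 1+\{w\in W:|w|\le R/2\}$;*
2. *if $\gamma\ge1/2$, $(1-\gamma)R\le\sigma$ and $M\ge C_0R$, then every point of $Y$ is generated by $\operatorname{conv}(Y\cup\{0,M\mathbf 1\})$ using a listed loop.*

*Proof.* Scores are continuous in $\lambda$. By compactness, there are $\delta>0$ and a finite list of $W$-loops such that every unit $\lambda\in W$ has a listed loop with score at least $\sigma+2\delta$. Let $B$ bound $|pA|$ and $|(\mathbf 1-p)A+\mathbf 1|$ over the list. Set
$$\kappa=\frac{2B}{\delta},\qquad B'=2(\sigma\kappa+B),\qquad C_0=\max\Big\{\delta,\ \frac{B^2}{2\delta},\ \kappa+\frac{2B'}{\delta}\Big\}.$$
Put $t_0=\kappa R$. Choose $Y$ dense enough in the sphere that its convex hull contains the concentric ball of radius $R-\delta/2$. This gives the first claim.

Take $v=t_0\mathbf 1+R\lambda\in Y$, a listed loop for $\lambda$, and $g=1$. Let $d$ be either $pA$ or $-(\mathbf 1-p)A-\mathbf 1$. Then $\langle\lambda,d\rangle\le-\sigma-2\delta$. Write $(v+d)/\gamma=t\mathbf 1+w$ with $w\in W$. We have
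$$\gamma|w|=|R\lambda+d^\perp|\le R+\langle\lambda,d\rangle+\frac{B^2}{2R}\le R-\sigma-\delta\le\gamma R-\delta,$$
so $|w|\le R-\delta$. Also $t=(t_0+\bar d)/\gamma$ and $t_0\ge2B$, which give
$$t\ge t_0-B=\Big(1-\frac{\delta}{2R}\Big)t_0,\qquad t-t_0\le B'\le\frac{\delta}{2R}(M-t_0).$$
Hence $t=\theta t_0+(1-\theta)t'$ for some $t'\in\{0,M\}$ and $\theta\in[1-\delta/(2R),1]$. Moreover $|w|/\theta\le R-\delta/2$. Therefore
$$t\mathbf 1+w=\theta(t_0\mathbf 1+w/\theta)+(1-\theta)t'\mathbf 1\in\operatorname{conv}(Y\cup\{0,M\mathbf 1\}).\qquad∎$$

**Lemma 3.** *Let $f$ be a response with $f(b)>f(a)$ for some $a>0$ and $b\ge0$. Let $F(p,A)=(1-\tau)p+\tau f(A)$ with $\tau\in(0,1]$, and let $N=3$. Every unit $\lambda\perp\mathbf 1$ has a loop with score at least $\tau^2a(f(b)-f(a))/\sqrt2$, and some loop has $\sum_kp_kA_k<0$.*

*Proof.* Each $A\in\mathbb R^3$ belongs to a unique loop, and each $p_k$ is a convex combination of $f(A_1),f(A_2),f(A_3)$. After a shift of $\lambda$, one of two cases holds.

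*Case 1: $\lambda_1>0$ and $\lambda_2\ne0$.* Take $A=(-s/\lambda_1,\,s/\lambda_2,\,b)$ with $s>0$. Then $p_1\ge\tau f(b)$ and $p_2=(1-\tau)p_1$. Both terms in the score are at least $s(p_1-p_2)-b\ge s\tau^2f(b)-b$, which is arbitrarily large.

*Case 2: every positive coordinate of $\lambda$ is followed by a zero.* Then we may assume $\lambda=(-1,1,0)/\sqrt2$. Take $A=(a,a,b)$. Both terms in the score equal $a(p_1-p_2)/\sqrt2$. Since $p_3\ge f(a)$,
$$p_1-p_2=\tau\big(p_1-f(a)\big)\ge\tau^2\big(f(b)-f(a)\big).$$

Finally, $A=(-s,0,b)$ gives $\sum_kp_kA_k\le b-s\tau f(b)$, which is negative for large $s$. ∎

### Proof of Theorem 1

**Upper bound.** Fix $k$ and let $m=(\gamma D_k-\alpha_-)_+$. Compare the chosen action with $\pi_k(x)$ and $\xi(x)$ in Def. 1. This gives
$$\gamma P_{\xi(x)}\Delta_k(x)\le\Delta_k(x)+\alpha_+\quad\text{if }\pi_{k+1}(x)=\xi(x),\tag{5}$$
$$g(x,a)+\gamma P_a\Delta_k(x)\le\min\{\Delta_k(x),m\}\quad\text{if }\pi_{k+1}(x)=a\ne\xi(x).\tag{6}$$
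Call these states *following* and *deviating*, respectively.

Suppose $D_{k+1}>0$. At following states $\Delta_{k+1}\le\gamma D_{k+1}$, so the maximum is attained at a deviating state. For $\theta\in[0,1]$, let $u=\Delta_{k+1}-\theta\Delta_k$ and $U_\theta=\max u$. Applying (6) at the maximizing state gives
$$D_{k+1}=g+\theta\gamma P_a\Delta_k+\gamma P_au\le m+\gamma U_\theta.\tag{7}$$
By (5) and (6),
$$u\le\theta\alpha_++\gamma U_\theta\ \text{ at following states},\qquad u\le(1-\theta)m+\gamma U_\theta\ \text{ at deviating states}.$$

We use two values of $\theta$. For $\theta=m/(m+\alpha_+)$ the two bounds agree, so $U_\theta\le Hm\alpha_+/(m+\alpha_+)$. For $\theta=1$ we have $u\le\gamma U_1$ at deviating states and $u\le\Delta_{k+1}\le\gamma D_{k+1}$ at following states, so $U_1\le\gamma D_{k+1}$. Substituting into (7) yields
$$D_{k+1}\le\min\Big\{m+\frac{\gamma Hm\alpha_+}{m+\alpha_+},\ \frac{m}{1-\gamma^2}\Big\}.\tag{8}$$
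This also holds when $D_{k+1}=0$.

Let $\bar D=\limsup_k D_k$, and suppose $\bar D>0$. The right side of (8) is continuous and nondecreasing in $D_k$. Hence $m=\gamma\bar D-\alpha_-$ is positive, and $\bar D=(m+\alpha_-)/\gamma$ is at most both terms in (8). The inequality for the first term is exactly (3).

If $m\ge m_0:=\alpha_+/\gamma$, then $m\in\mathcal M$. If $m<m_0$, the inequality $(m+\alpha_-)/\gamma\le m/(1-\gamma^2)$ remains true when $m$ is increased to $m_0$. The two terms in (8) coincide there, so $m_0\in\mathcal M$. In both cases $\mathcal M\neq\emptyset$ and $\bar D\le(\max\mathcal M+\alpha_-)/\gamma$.

If $\mathcal M$ is empty, then $\bar D=0$. Since $D_k$ takes finitely many values, it is eventually zero.

**Lower bound.** Take $m=\max\mathcal M$, so that (3) is an equality. Take $\delta=0$ for now, and set
$$D=\frac{m+\alpha_-}{\gamma},\qquad X=\frac{D-m+\delta}{\gamma},\qquad t=\frac{(1-\gamma)X}{\gamma(D-X)}.$$
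For $\delta=0$, inequality (3) reads $(1-\gamma)X\le m\alpha_+/(m+\alpha_+)$. It follows that
$$D-X=m-(1-\gamma)X\ge\frac{m^2}{m+\alpha_+}>0,\qquad\gamma tm\le\alpha_+.$$
In particular $0<t\le1$. Equality in (3) and $\gamma m\ge\alpha_+$ also give $X\ge\alpha_+/(1-\gamma^2)>\alpha_+$. Let $g_0=(m-\gamma X)_+$ and $t'=(m-g_0)/(\gamma X)\in(0,1]$.

The MDP has states $x_0,x_1,y_0,y_1$ and an absorbing state $z$ with a single action. The weight is $\alpha_+$ at $x_i$ and $\alpha_-$ at $y_i$. With $j=1-i$, the actions are:

| State | Action | Gap | Next state |
|---|---|---|---|
| $x_i$ | expert | $0$ | $y_i$ with probability $t$, else $x_i$ |
| $x_i$ | quit | $0$ | $z$ |
| $y_i$ | expert | $0$ | $y_j$ |
| $y_i$ | drop | $m-\delta$ | $x_i$ |
| $y_i$ | cross | $g_0$ | $x_j$ with probability $t'$, else $z$ |

Let $\nu_i$ choose expert at $x_i$, drop at $y_i$, quit at $x_j$ and cross at $y_j$. Its losses at these states are $X,D,0,m$, because
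$$X=\gamma(tD+(1-t)X),\qquad D=m-\delta+\gamma X,\qquad m=g_0+\gamma t'X.$$
Under $\nu_i$, the quantities minimized in Def. 1 are as follows. The action of $\nu_j$ is listed first.

| State | Action of $\nu_j$ | Alternatives |
|---|---|---|
| $x_i$ | quit: $\alpha_+$ | expert: $X$ |
| $x_j$ | expert: $\gamma tm$ | quit: $\alpha_+$ |
| $y_i$ | cross: $g_0+\alpha_-$ | expert: $\gamma m$; drop: $D+\alpha_-$ |
| $y_j$ | drop: $m-\delta+\alpha_-$ | expert and cross: $m+\alpha_-$ |

The first entry is minimal in every row. Only the third row remains to be checked, and there
$$g_0+\alpha_-=\max\{\alpha_-,\gamma(D-X)\}\le\gamma m<D.$$
So DPID can alternate between $\nu_0$ and $\nu_1$, with $D_k\ge D$ throughout.

If $\mathcal M$ has more than one point, take $m$ slightly below its maximum and then $\delta>0$ small. Both (3) and $\gamma m\ge\alpha_+$ become strict, and by continuity so does every comparison in the table. Adding a sufficiently small positive gap to quit and cross then makes $\xi$ uniquely optimal and preserves the run.

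**Special cases.** For $\alpha_-=\alpha_+=\alpha$, inequality (3) is
$$(1-\gamma)^2m^2-(3\gamma-2)\alpha m+(1-\gamma)\alpha^2\le0.$$
Its discriminant is $\alpha^2\gamma^2(4\gamma-3)$. For $\gamma\ge3/4$, the larger root is
$$\frac{\alpha\,(3\gamma-2+\gamma\sqrt{4\gamma-3})}{2(1-\gamma)^2}\ge2\alpha>\frac\alpha\gamma,$$
which gives the first formula.

For $\alpha_-=0$, inequality (3) is $m\le\alpha_+(2\gamma-1)/(1-\gamma)^2$. This is compatible with $m\ge\alpha_+/\gamma$ exactly when $\gamma^2+\gamma\ge1$. In both cases $\mathcal M$ has more than one point strictly above the threshold. ∎

### Proof of Theorem 2

**Upper bound.** Assume $h<\infty$. For $k\ge1$ we have $p_k\le\beta$, so $(p_k-p_{k+1})A_k\le h$. Let $P^{\pi}$ denote the transition matrix of $\pi$. The identity
$$\Delta_{k+1}-\Delta_k=(p_k-p_{k+1})A_k+\gamma P^{\pi_{k+1}}(\Delta_{k+1}-\Delta_k)$$
then gives $\Delta_{k+1}-\Delta_k\le hH$.

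Wherever $p_{k+1}>0$ we have $o_k\le e_k\le\gamma D_k$, and hence $o_{k+1}\le\gamma D_k+\gamma hH$. Everywhere, $e_{k+1}\le\gamma D_{k+1}$. Averaging over the two actions gives
$$D_{k+1}\le\gamma\max\{D_k,D_{k+1}\}+\gamma\beta hH.$$
Taking upper limits proves the bound.

**Lower bound.** Assume $h>0$. Pick $a>0$ and $b\ge0$ with $\theta:=f(b)>f(a)$, and pick $0<\sigma<a(\theta-f(a))/\sqrt2$. By Lemma 3 with $\tau=1$, Lemma 2 applies with $N=3$ and $W=\mathbf 1^\perp$.

For $\gamma$ close to $1$, take $R=\sigma H$ and $U=\sqrt2R$. Require $Y$ to contain all shifts of
$$u=\kappa R\mathbf 1+\tfrac U2(-1,1,0).$$
Define
$$D=\frac{\theta(\gamma U-b)}{\theta(1-\gamma)+(1-\theta)(1-\gamma^3)}\sim\frac{\sqrt2\,\sigma\theta}{3-2\theta}H^2,\qquad v=(\gamma D,\,D,\,\gamma^2D).$$
Let $Z=Y\cup\{0,v,Sv,S^2v\}$. Its convex hull contains $\bar v\mathbf 1$, and $\bar v\ge C_0R$ for $\gamma$ close to $1$. So every point of $Y$ is generated by $\operatorname{conv}Z$.

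To generate $v$, take $g=\gamma D-b-\gamma u_1$, which is positive for $\gamma$ close to $1$. Set
$$e=\gamma Sv=(\gamma D,\,\gamma^3D,\,\gamma^2D),\qquad o=g\mathbf 1+\gamma u=(\gamma D-b)\mathbf 1+\gamma U(0,1,\tfrac12).$$
Then $A=e-o$ has $A_1=b$, and $A_2,A_3<0$ once $\gamma U>2b$. So $p=(0,\theta,0)$ makes $(p,A)$ a loop.

The definition of $D$ is the equation $D=(1-\theta)e_2+\theta o_2$. Hence $v+pA=e$ and $v-(\mathbf 1-p)A=o$, which proves (4). The shifts of $v$ are generated by the shifted loops.

Lemma 1 now gives a run with $D_k\ge D$ for all $k$. Let $\sqrt2\sigma$ increase to $a(\theta-f(a))$, then let $\theta\to\beta$, and take the supremum over $a$. This gives the lower bound.

**Imitation losses.** For $p<1$ and $A>0$, optimality in (2) gives $f(A)\ge p-\alpha\ell(p)/A$. Thus $\beta=1$. For $0<A<\alpha\ell(1)$, the choice $p=1$ is worse than $p=0$. Thus $f(A)<1$ and $h>0$. With $\beta=1$ the upper and lower bounds match. ∎

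### Proof of Theorem 3

Clearly (c) implies (a).

**(a) implies (b).** Associate with each state $x$ the vector $(\Delta_k(x))_k\in\mathbb R^N$. Let $Z$ consist of these vectors and all their shifts. Put $\mathcal K=\operatorname{conv}Z$ and $W=\operatorname{span}\{v^\perp:v\in Z\}$. Then $W$ is nonzero and $S$-invariant.

Each $v\in Z$ comes with correspondingly shifted action losses $e\in\gamma\mathcal K$ and, if its state has two actions, $o\in\gamma\mathcal K+\mathbb R\mathbf 1$. In the latter case, (1) shows that its loop is a $W$-loop.

Let $\lambda\in W$ be a unit vector. The numbers $\langle\lambda,v\rangle$, for $v\in Z$, are not all zero, and they sum to zero over the shifts of each $v$. Their maximum is therefore positive. At a maximizer $v$,
$$\langle\lambda,e\rangle\le\gamma\langle\lambda,v\rangle<\langle\lambda,v\rangle.$$
So $v\ne e$, and the state has two actions. Since $\lambda\perp\mathbf 1$, the same inequalities hold for $o$. By (1), the loop has positive score.

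Finally, maximize $\langle\mathbf 1,v\rangle$ over $Z$. The maximum is positive, and the same argument for $e$ gives $\sum_kp_kA_k<0$.

**(b) implies (c).** By compactness, Lemma 2 applies for some $\sigma>0$. Let $(p,A)$ be a $W$-loop with $c:=-\overline{pA}>0$. Fix $R=\max\{C_0,4|A|\}$ and the corresponding set $Y$. Neither depends on $\gamma$. Put
$$M=cH,\qquad v=\gamma M\mathbf 1-pA,$$
and let $Z$ consist of $Y$, $0$ and the shifts of $v$. Since $\bar v=\gamma M+c=M$, we have $M\mathbf 1\in\operatorname{conv}Z$. For $\gamma$ close to $1$, Lemma 2 shows that every point of $Y$ is generated by $\operatorname{conv}Z$.

For $v$ itself, $v+pA=\gamma M\mathbf 1$ and
$$v-(\mathbf 1-p)A=g\mathbf 1+\gamma\big(\kappa R\mathbf 1-A^\perp/\gamma\big),\qquad g=\gamma(M-\kappa R)-\bar A.$$
For $\gamma$ close to $1$ we have $g>0$ and $|A^\perp|/\gamma\le R/2$. So $v$ is generated, and likewise its shifts.

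Apply Lemma 1. The number of states and the loops used do not depend on $\gamma$, so the size and rewards are bounded. The run has $D_k\ge\max_jv_j\ge cH$ for all $k$. Its values are not all equal, because the vectors in $Y$ are nonconstant. ∎

### Proof of Corollary 1

We verify (b) with $N=3$ and $W=\mathbf 1^\perp$. Part (i) is Lemma 3.

For part (ii), the objective is strictly concave. By the first-order condition, every $p\in(0,1)^3$ forms a loop with
$$A_k=\alpha\ell'(p_{k+1})+\eta^{-1}(\operatorname{logit}p_{k+1}-\operatorname{logit}p_k).$$
Let $a=\alpha\ell'(1/2)>0$. For $p=\frac12\mathbf 1+\epsilon w$,
$$A=a\mathbf 1+\epsilon\Gamma w+o(\epsilon),\qquad\Gamma=\big(\alpha\ell''(1/2)+4/\eta\big)S-(4/\eta)I.$$
The map $S^\top$ rotates the plane $\mathbf 1^\perp$ by a third of a turn, and its coefficient in $\Gamma^\top$ is positive. So for any unit $\lambda\perp\mathbf 1$, the vectors $\lambda$ and $\Gamma^\top\lambda$ are linearly independent. Choose $w$ with $\langle\lambda,w\rangle=-1$ and $\langle\lambda,\Gamma w\rangle=0$. Both terms in the score then equal $\epsilon a+o(\epsilon)$, which is positive for small $\epsilon>0$.

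Finally, take $p=(1/2,\epsilon,1/2)$. Since $0\le\ell'(\epsilon)\le\ell'(1/2)$ for $\epsilon<1/2$,
$$\sum_kp_kA_k=\eta^{-1}(1/2-\epsilon)\operatorname{logit}\epsilon+O(1),$$
which tends to $-\infty$ as $\epsilon\to0$. ∎

### Proof of Proposition 1

Write $V_k=V^{\pi_k}$. At each state there are two possibilities. Either the chosen action is greedy, or it is an expert action that passed the filter and is within $\alpha_+$ of greedy. In both cases,
$$T^{\pi_{k+1}}V_k\ge\max\{V_k,\ T^\xi V_k,\ TV_k-\alpha_+\}.$$
The first term and monotonicity of $T^{\pi_{k+1}}$ imply $V_{k+1}\ge T^{\pi_{k+1}}V_k\ge V_k$. The other two terms then give
$$V^\xi-V_{k+1}\le\gamma P^\xi(V^\xi-V_k),\qquad D_{k+1}\le\gamma D_k+\alpha_+.$$
Iterate both inequalities, using $V^\xi-V_0\le D_0$. ∎
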